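# Scaled Formulations and Algorithms for Noisy and Corrupted Matrix Completion without Incoherence

Claude

*Autonomous unpublished manuscript*

## Abstract

Error bounds for noisy matrix completion and robust principal component analysis usually assume that the unknown matrix is incoherent. We give a polynomial-time algorithm for an arbitrary real low-rank matrix. Up to logarithmic factors, it attains the error rate of the incoherent theory simultaneously in every down-weighting of the rows and columns that makes the matrix incoherent. It is told neither the weights nor the rank.

Entries are sampled uniformly in independent batches, whose number is logarithmic in the ratio of the matrix norm to the noise level. Each observation has independent centered noise of bounded variance. A limited number of entries per row and column, fixed before sampling, may be arbitrarily corrupted.

With complete noiseless data, the algorithm deterministically corrects a constant times $k$ errors per row and column in every matrix with $k$ disjoint row bases and $k$ disjoint column bases. For bounded noise and a sufficiently strong signal, we also bound the error of each entry through its own leverage scores. Lower bounds show that the dependence on the weights is necessary.

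## 1 Introduction

Gotoh, Takeda and Tono [9] express cardinality and rank constraints exactly as differences of two convex functions (DC). For the rank, their identity is

$$\operatorname{rank}(W)\le K\iff \|W\|_*-|||W|||_K=0, \tag{1}$$

where $|||W|||_K$ is the Ky Fan norm. They apply it to least-squares matrix completion, using a proximal DC algorithm with a geometrically decreasing threshold. Their formulation asks only for low rank, but their test matrices have Gaussian factors.

The constraint (1) is unchanged when rows and columns are multiplied by positive numbers. The corresponding penalty is not, and neither is *incoherence* [3], the usual hypothesis of recovery theorems. One very large row makes a rank-one matrix maximally coherent, although a change of units would remove the difficulty. We ask whether an efficient algorithm can do as well as if it knew the right units, when the data are incomplete, noisy and partly wrong.

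For incoherent matrices the theory is well developed. The optimal noiseless sampling rate was recently established in [10, 11, 22]. For an $m\times n$ matrix of rank $r$, sampling rate $p$ and noise level $\sigma$, the benchmark Frobenius error is $\sigma\sqrt{r(m+n)/p}$ [6, 15]. Gross errors are treated in [2, 6, 12, 18]. Bounds such as those of [16] avoid incoherence, but they grow with the largest entry and do not vanish with the noise.

Less is known for coherent matrices. Chen et al. [5] adapt the sampling distribution to the leverage scores. Wang, Zhang and Zhang [21] propose learning row and column weights from uniform samples, and demonstrate the idea experimentally. The closest guarantee is that of Kelner et al. [14]. Assuming only a rank bound, they recover 99% of the rows and columns, with error at most the Frobenius norm of the entire noise matrix. To recover the remaining rows and columns, they require regular or incoherent subspaces. Their algorithm is faster than ours and allows dense adversarial noise.

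Our results, under the observation model of Section 2, are the following.

- A single estimate attains the benchmark rate, up to logarithms, in every down-weighting that makes the matrix incoherent. No lower bound on its singular values is needed (Theorem 1). For every rank-$r$ matrix, this gives the unweighted rate outside $r/p$ rows and columns, again up to logarithms (Corollary 1).
- With complete noiseless data, the known tolerance to gross errors holds under a combinatorial condition in place of incoherence. For $n\times n$ matrices in general position, it is a fraction $c/r$ of each row and column (Corollary 2).
- If the signal is strong enough, the learned weights make the matrix incoherent (Theorem 2). For bounded noise this yields an entrywise bound (Theorem 3), which we compare with minimax and instance-wise lower bounds (Theorem 4).

Section 2 defines the model and the weights. Section 3 presents the algorithm and the main theorem, and Section 4 applies it. Section 5 treats entrywise errors and lower bounds. The longer proofs are in the appendix.

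**Notation.** Put $N=m+n$. A *line* is a row or a column. We write $\|\cdot\|_2$, $\|\cdot\|_{\rm F}$ and $\|\cdot\|_\infty$ for the spectral norm, the Frobenius norm and the largest absolute entry. The largest Euclidean norm of a line is $\|\cdot\|_{\rm line}$, and

$$\|E\|_{[\lambda]}:=\max\{\|E\|_2,\ \|E\|_{\rm line}/\sqrt\lambda,\ \|E\|_\infty/\lambda\}.$$

The diagonal matrix of a vector $x$ is $D_x$. The *leverage scores* of a subspace are the squared row norms of a matrix whose columns form an orthonormal basis of it. The letters $c,C$ denote positive absolute constants, and $\lesssim$ hides such a constant. Running time counts arithmetic operations and singular value decompositions.

## 2 Scaled Formulations of Rank-constrained Problems

Let $M\in\mathbb R^{m\times n}$ be a fixed matrix of rank $r$.

**Assumption 1.** *The data consist of independent, identically distributed batches. In a batch, each position belongs to the observed set $\Omega$ independently with probability $q$, and we see*

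$$Y_{ij}=M_{ij}+S_{ij}+\xi_{ij},\qquad (i,j)\in\Omega .$$

*The $\xi_{ij}$ are independent of each other and of $\Omega$, with mean zero and variance at most $\sigma^2$. The matrix $S$ is fixed and has at most $s$ nonzero entries per line. The numbers $q,\sigma,s$ and a positive bound $t_0\ge\|M\|_2$ are known.*

This is a form of sampling with replacement: a position observed twice receives independent noise.

**Assumption 2.** *The parameter $\lambda\in[1/N,1]$ satisfies $s\le c_0/\lambda$. Moreover, either $q\ge C_0\lambda\log N$, or $q=1$ and $\sigma=0$. Here $c_0$ and $C_0$ are suitable absolute constants.*

**Definition 1.** *A pair $(a,b)\in[0,1]^m\times[0,1]^n$ is $\lambda$-admissible if the column space of $D_aM$ and the row space of $MD_b$ have all leverage scores at most $\lambda$.*

Equalizing leverage scores by scaling is the idea behind Forster's transform [8]. We allow zero weights, which discard lines.

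**Example 1 (Incoherent matrices).** An $n\times n$ matrix is $\mu$-incoherent exactly when $(\mathbf 1,\mathbf 1)$ is $(\mu r/n)$-admissible.

**Example 2 (Rank one).** Let $M=uv^\top$, where $u$ and $v$ each have at least $1/\lambda$ nonzero entries. Let $\theta$ be the $\lceil1/\lambda\rceil$-th largest of the $|u_i|$. Put $a_i=\min\{1,\theta/|u_i|\}$, and define $b$ likewise. This pair is $\lambda$-admissible however large the leading entries are.

**Lemma 1.** *Let $\lambda\in[1/N,1]$.*

1. *Every $M$ has a $\lambda$-admissible pair in which at most $r/\lambda$ entries of $a$, and at most $r/\lambda$ entries of $b$, differ from 1.*
2. *Suppose that the rows of $M$ contain $k\ge4/\lambda$ disjoint bases of the row space, and likewise for the columns. Then there is a positive $\lambda$-admissible pair. If $M$ has integer entries of absolute value at most $2^L$, its weights can be taken at least $2^{-\mathrm{poly}(N,L)}$.*

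Part 1 is due to Cohen et al. [7]. Appendix A.1 gives the details.

**Example 3 (General position).** Let $M$ be $n\times n$ with $1\le r\le n/8$, and suppose that any $r$ rows and any $r$ columns are independent. Then part 2 applies with $k=\lfloor n/r\rfloor$ and $\lambda=8r/n$.

## 3 An Algorithm with Adaptive Scaling

### 3.1 The Iteration

The algorithm maintains an estimate $W$, positive weights $x,y$, and a level $t$. For any $m\times n$ matrix $A$, we write $\tilde A=D_xAD_y$, using the current weights. Set

$$\varepsilon=10^{-7},\qquad \kappa=4000/\varepsilon,\qquad \tau=\kappa\lambda t,$$

and let $\operatorname{clip}_\tau$ be the projection onto $[-\tau,\tau]$. No constant has been optimized.

The *ridge score* of row $i$ of a matrix $A$ is

$$\big(AA^\top(AA^\top+t^2I)^{-1}\big)_{ii}=\min_\alpha\Big\{\|\alpha\|^2+t^{-2}\|e_i^\top A-\alpha^\top A\|^2\Big\}. \tag{2}$$

Ridge scores of columns are defined by transposition.

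**Algorithm 1.** Start from $W=0$, $x=\mathbf 1$, $y=\mathbf 1$ and $t=t_0$. Repeat the following round $T$ times, with three new batches each time.

1. *Residual scaling.* Use the first batch. For each row $i$, with $y$ frozen at its value at the start of the round, halve $x_i$ until
$$\frac1q\sum_{j:(i,j)\in\Omega}\min\{x_i^2y_j^2(Y_{ij}-W_{ij})^2,\tau^2\}\le80\lambda t^2. \tag{3}$$
Treat the columns in the same way, with $x$ frozen at its value at the start of the round.
2. *Gradient step.* From the second batch form
$$Z_{ij}=W_{ij}+\frac{1_{\{(i,j)\in\Omega\}}}{q\,x_iy_j}\operatorname{clip}_\tau\big(x_iy_j(Y_{ij}-W_{ij})\big). \tag{4}$$
Form $Z'$ from the third batch by the same formula.
3. *Convex step.* Find $X$ with $\|\tilde X-\tilde Z\|_2\le2\varepsilon t$ and $\|\tilde X-\tilde W\|_{\rm line}\le30\sqrt\lambda\,t$. Stop if none is found.
4. *Leverage scaling.* While some line of $\tilde X$ has ridge score above $5000\lambda$, halve its weight. The matrices $X,Z,Z'$ stay fixed.
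5. *Rank step.* Let $\hat U,\hat V$ contain the singular vectors of $\tilde X$ whose singular values exceed $t/8$. Define the new $W$ by
$$\tilde W=\tilde Z'\hat V\,(\hat U^\top\tilde Z'\hat V)^{-1}\,\hat U^\top\tilde Z', \tag{5}$$
with $W=0$ if there are no such singular values. Stop if the inverse does not exist. Otherwise halve $t$.

**Remark 1.** Like the proximal method of [9], the algorithm alternates gradient and spectral steps, leaves the leading singular values unshrunk, and lowers its threshold geometrically. It is not itself a DC algorithm. Several ingredients are borrowed. Fresh batches with entrywise error control appear in [13], norms like $\|\cdot\|_{[\lambda]}$ in [4], and continuation over scales in [1, 11]. Clipping for heavy-tailed noise is used in [20], and (5) is the generalized Nyström formula [17]. The new ingredients are the scaling rules and the invariant below.

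### 3.2 A Comparison Principle for the Weights

One cannot maintain a bound on $D_x(M-W)D_y$. A huge entry, lying where a heavy row meets a heavy column, may never be observed. We instead pair the current weights on one side with unknown admissible weights on the other.

**Definition 2.** *The state $(W,x,y)$ is $t$-accurate for an admissible pair $(a,b)$ if $x\ge a$, $y\ge b$, and*

$$D_a(M-W)D_y=F+R,\qquad D_x(M-W)D_b=F'+R'. \tag{6}$$

*Here the columns of $F$ lie in the column space of $D_aM$, the rows of $F'$ lie in the row space of $MD_b$, and*

$$\|F\|_2,\ \|F'\|_2,\ \|R\|_{[\lambda]},\ \|R'\|_{[\lambda]}\le t .$$

Each column of $F$ is spread over many coordinates, so it cannot hide from the samples. Each row of $F$ is short, so a row whose weight is close to $a_i$ is never scaled down again.

**Lemma 2.** *Let Assumptions 1 and 2 hold, and let $t\ge\sigma\sqrt{N/\lambda}$. Given the state at the start of a round, the following holds with probability at least $1-N^{-10}$. The round is completed, and the new state is $(t/2)$-accurate for every $\lambda$-admissible pair for which the old state was $t$-accurate. If $q=1$ and $\sigma=0$, this holds surely.*

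Iterating Lemma 2 gives the main result.

**Theorem 1.** *Let Assumptions 1 and 2 hold. Let $T\ge1$ satisfy $t:=2^{-T}t_0\ge\sigma\sqrt{N/\lambda}$. With probability at least $1-TN^{-10}$, and surely if $q=1$ and $\sigma=0$, Algorithm 1 returns a matrix $W$ of rank at most $Cr$ with the following property. Simultaneously for all $\lambda$-admissible pairs $(a,b)$, we have $x\ge a$, $y\ge b$, and*

$$\|D_a(W-M)D_b\|_{[\lambda]}\le4t,\qquad \|D_a(W-M)D_b\|_{\rm F}\le C\sqrt r\,t. \tag{7}$$

*On this event, the running time is polynomial in $N$, $T$ and $\log(2+\max|Y_{ij}|/t_0)$.*

These two statements are proved in Appendices A.2 and A.3.

## 4 Applications

### 4.1 Noisy Completion of an Arbitrary Low-rank Matrix

Let $\sigma>0$, and take $\lambda=q/(C_0\log N)$. Choose the largest $T$ permitted by Theorem 1, enlarging $t_0$ if necessary to make $T\ge1$. Then (7) reads

$$\|D_a(W-M)D_b\|_{\rm F}\le C\sigma\sqrt{\frac{rN\log N}{q}}. \tag{8}$$

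The total sampling rate is $p=3Tq$. Thus (8) is within a factor $O(\sqrt{T\log N})$ of the incoherent benchmark.

**Corollary 1.** *Let Assumptions 1 and 2 hold with these choices. For every $M$ of rank $r$, there are sets $I$ and $J$ omitting at most $C_0r\log N/q$ rows and columns, respectively, such that with probability at least $1-TN^{-10}$,*

$$\|(W-M)_{I,J}\|_{\rm F}\le C\sigma\sqrt{rN\log N/q}.$$

*Proof.* Apply (8) to the pair in part 1 of Lemma 1, and keep the lines of weight one. □

Under the hypothesis of part 2 of Lemma 1, no line is discarded, and every entry has error at most $4\lambda t/(a_ib_j)$. In Example 3 this takes $O(Tnr\log n)$ expected observations, provided that the required $q$ is at most one.

### 4.2 Correction of Gross Errors

**Corollary 2.** *Let $Y=M+S$ be fully known, where $S$ has at most $s\ge1$ nonzero entries per line. Suppose that the rows of $M$ contain at least $Cs$ disjoint bases, and likewise for the columns. Given $s$ and $t_0\ge\|M\|_2$, Algorithm 1 is deterministic and converges geometrically to $M$. If $M$ has integer entries of absolute value at most $2^L$ and $t_0=N2^L$, rounding gives $M$ after $\mathrm{poly}(N,L)$ rounds.*

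*Proof.* Take $q=1$, $\sigma=0$, $\lambda=c_0/s$ and $C=4/c_0$. Every batch equals $Y$. Apply (7) to the positive pair in part 2 of Lemma 1. □

The order is optimal for this class. A $k\times k$ block of ones padded with zeros, and twice that matrix, both have $k$ disjoint bases on each side. They differ in at most $k$ entries per line.

For matrices in general position, Corollary 2 corrects $cn/r$ errors per line. The corresponding bound in [12, 18] is $cn/(\mu r)$, where $\mu$ can be arbitrarily close to $n/r$.

## 5 Extensions

### 5.1 The Learned Scaling and Entrywise Errors

Write $\sigma_r(\cdot)$ for the $r$-th largest singular value.

**Theorem 2.** *On the event of Theorem 1, suppose that $\sigma_r(D_aMD_b)\ge2t$ for some $\lambda$-admissible pair. Then the final weights $(x,y)$ are $\lambda'$-admissible, with $\lambda'=5\cdot10^4\lambda$.*

In this case the learned weights make $M$ incoherent while dominating every $\lambda$-admissible pair. This permits a finer estimate.

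**Theorem 3.** *Let Assumptions 1 and 2 hold with $\sigma>0$ and $|\xi_{ij}|\le\sigma$. Suppose that a positive $\lambda$-admissible pair satisfies*

$$\sigma_r(D_aMD_b)\ge Cr\sigma\sqrt{N/\lambda}. \tag{9}$$

*Let $\ell_i$ and $\ell'_j$ be the leverage scores of the column and row spaces of $D_aMD_b$. There is a polynomial-time estimator, not depending on $a$, $b$ or $r$, that uses $T'=O(\log(Nt_0/\sigma))$ batches and, with probability at least $1-T'N^{-10}$, satisfies*

$$|W_{ij}-M_{ij}|\le\frac{C\sigma}{a_ib_j}\sqrt{\frac{\ell_i+\ell'_j+1/N}{\lambda}}\qquad\text{for all }i,j. \tag{10}$$

Both proofs are in Appendix A.4. Gaussian noise is covered by symmetric truncation, which multiplies $\sigma$ by $O(\sqrt{\log(NT')})$.

### 5.2 Lower Bounds

Call a positive admissible pair *saturated* if every line of weight below one has leverage score exactly $\lambda$. If a positive admissible pair exists, then so does a saturated one. To see this, maximize the product of the weights, and note that raising one weight cannot increase any other leverage score.

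**Theorem 4.** *Let the noise be $\mathcal N(0,\sigma^2)$, let $S=0$, and let $p$ be $q$ times the number of batches. Fix a position $(i,j)$ and any estimator of $M_{ij}$.*

1. *Let $p\le1/10$. Let $a,b$ be positive weights, at most one, that equal one on at least $8/\lambda$ rows other than $i$ and at least $8/\lambda$ columns other than $j$. There is a rank-one matrix for which $(a,b)$ is $\lambda$-admissible, (9) holds, and the error is at least*
$$\frac{c\sigma}{a_ib_j}\cdot\frac\lambda p$$
*with probability at least $1/4$.*
2. *Let $M$ be any rank-$r$ matrix with a saturated pair $(a,b)$, and let $p\le\lambda/(10r)$. There is a matrix $M'$ of rank at most $r$, not depending on the estimator, such that under $M$ or under $M'$ the error is at least $c\sigma\sqrt{\ell_i/p}\,/a_i$ with probability at least $1/4$.*

Appendix A.5 contains the proof.

When $q\asymp\lambda\log N$, the ratio $p/\lambda$ in Theorem 3 is a product of two logarithms. Part 1 then shows that the factor $1/(a_ib_j)$ is necessary up to logarithms.

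Part 2 and its transpose concern individual matrices. Consider a saturated pair satisfying (9), and a position with $a_i=1$ or $b_j=1$. Apart from its $1/N$ term, (10) is within a constant of the lower bound for estimators that sample at rate $\lambda/(10r)$. For bounded rank, that rate is only logarithmically smaller than ours. We make no instance-wise claim when both weights are below one.

## 6 Conclusion

Noisy and corrupted low-rank matrices can be estimated efficiently, up to logarithms, as if the best down-weighting of their rows and columns were known. The proof rests on one comparison: the weights chosen from the data never fall below any admissible weights.

Several restrictions remain. The number of batches grows with $\log(t_0/\sigma)$, the corruptions may not depend on the sampling, and (9) exceeds the spectral noise level by a factor $r$. The constants are large, and we report no numerical experiments.

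## A Proofs of Propositions

We use Bernstein's inequality in the following form [19]. Let $A_l$ be independent centered random matrices with at most $N$ rows and columns and $\|A_l\|_2\le\beta$. Suppose that $\sum\mathbb EA_lA_l^\top$ and $\sum\mathbb EA_l^\top A_l$ have norm at most $v$. Then, with probability at least $1-N^{-20}$,

$$\Big\|\sum A_l\Big\|_2\lesssim\sqrt{v\log N}+\beta\log N .$$

### A.1 Proof of Lemma 1

The reweighting lemma of [7] states that, for any $m\times r$ matrix $B$, there is $a\in[0,1]^m$ with at most $r/\lambda$ entries different from one such that $D_aB$ has leverage scores at most $\lambda$. Apply it to $r$ independent columns of $M$, and then to $M^\top$. This proves part 1.

For part 2, use the same $B$. Start from $a=\mathbf 1$, and halve $a_i$ whenever its leverage score $\ell_i$ exceeds $\lambda$. Each halving multiplies $\det(B^\top D_a^2B)$ by $1-3\ell_i/4\le e^{-3\lambda/4}$.

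Let $\delta>0$ be the least squared determinant among the $k$ disjoint row bases of $B$. After $h$ halvings, one of these bases has received at most $h\lambda/4$ of them. The Cauchy–Binet formula gives

$$\delta\,4^{-h\lambda/4}\le e^{-3h\lambda/4}\det(B^\top B).$$

Hence $0.4\lambda h\le\log(\det(B^\top B)/\delta)$, and the process stops. In the integer case, $\delta\ge1$ and $\det(B^\top B)\le(m4^L)^r$. The columns are treated identically. □

### A.2 Proof of Lemma 2

By homogeneity assume $t=1$. Taking $c_0\le\kappa^{-2}$, we have

$$\tau=\kappa\lambda,\qquad N\sigma^2\le\lambda,\qquad s\tau^2\le\lambda .$$

Put $E=M-W$, and fix an admissible pair for which the state is 1-accurate. None of the random events below depends on this pair. Let $U$, with rows $u_i^\top$, be an orthonormal basis of the column space of $D_aM$.

Put $P=D_aD_x^{-1}$, so that $P\tilde A=D_aAD_y$ for every $A$. As long as $x\ge a$, the matrix $P$ is a contraction. The decompositions (6), and our norm bounds on matrices $\tilde A$ and $P\tilde A$, survive any decrease of the weights. We argue for $x$ and the first identity in (6); the other side follows by transposition.

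**Residual scaling.** For a row $i$ and $z\in[0,x_i]$, put

$$\phi(z)=\sum_j\min\{z^2y_j^2E_{ij}^2,\tau^2\}.$$

Let $\hat\phi(z)$ be the left side of (3) at weight $z$, and let $\bar\phi(z)$ be its mean. All three functions are nondecreasing. The inequality $\min\{(e+f)^2,\tau^2\}\le2\min\{e^2,\tau^2\}+2f^2$ gives

$$\bar\phi\le2\phi+3\lambda,\qquad \phi\le2\bar\phi+3\lambda. \tag{11}$$

Here the noise contributes at most $2N\sigma^2$, and the corruptions at most $s\tau^2$.

Let $z_1$ and $z_2$ be the largest points of $[0,x_i]$ with $\phi\le16\lambda$ and $\phi\le400\lambda$, respectively. The summands of $\hat\phi$ lie in $[0,\tau^2/q]$. At each of these two points, Chernoff's bound gives

$$\bar\phi/2-\lambda\le\hat\phi\le2\bar\phi+\lambda,$$

except with probability $2e^{-q/(\kappa^2\lambda)}$. Assume these inequalities for all lines.

Then $\hat\phi(z_1)\le71\lambda$, so the test passes for $z\le z_1$. If $z_2<x_i$, then $\hat\phi(z_2)\ge98\lambda$, so the test fails for $z\ge z_2$.

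By (6), the rows of $P\tilde E$ have norm at most $2\sqrt\lambda$. Thus $\phi(z)\le16\lambda$ for $z\le2a_i$. A weight is therefore halved only when it exceeds $2a_i$, and $x\ge a$ persists. After Step 1, every line satisfies

$$\sum_{\text{line}}\min\{\tilde E_{ij}^2,\tau^2\}\le400\lambda. \tag{12}$$

**The mixed error has small entries.** Let $f$ be a column of $F$ at the new weights. By (6) and (12),

$$\sum_i\min\{f_i^2,\tau^2\}\le802\lambda .$$

Admissibility gives $f_i^2\le\lambda\|f\|^2$, so the left side is at least $\min\{\|f\|^2,\tau^2/\lambda\}$. Since $\tau^2/\lambda=\kappa^2\lambda>802\lambda$, we get $\|f\|\le29\sqrt\lambda$. Consequently

$$\|P\tilde Ee_j\|\le30\sqrt\lambda\quad\text{for all }j,\qquad \|P\tilde E\|_\infty\le30\lambda. \tag{13}$$

**Gradient step.** Condition on the first batch. Let $\bar Z$ be the common mean of $Z$ and $Z'$, and put

$$G=Z-\bar Z,\qquad G'=Z'-\bar Z,\qquad H=M-\bar Z .$$

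The first inequality in (11) holds at any weights. With (12), it shows that the second moments of the clipped residuals sum to at most $803\lambda$ on each line. Hence

$$\|D_x(\bar Z-W)D_y\|_{\rm line}\le29\sqrt\lambda. \tag{14}$$

The entries of $\tilde G$ are independent, centered and bounded by $2\tau/q$. Their variances sum to at most $803\lambda/q$ on each line. The same holds for $\tilde G'$. For large $C_0$, Bernstein's inequality gives

$$\|\tilde G\|_2,\ \|\tilde G'\|_2\le\varepsilon. \tag{15}$$

We next bound the bias $H$. Call a position *bad* if it is corrupted or $|\tilde E_{ij}|>\tau/2$. By (12), each line contains at most $1601/(\kappa^2\lambda)$ bad positions. At such a position, (13) gives $|(P\tilde H)_{ij}|\le30\lambda+\tau\le2\tau$. At every other position,

$$|\tilde H_{ij}|\le\mathbb E\max\{|\xi_{ij}|-\tau/2,0\}\le\sigma^2/(2\tau).$$

Summing along a line, and then applying Schur's test, we obtain

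$$\sum_{\text{line}}|(P\tilde H)_{ij}|\le3203/\kappa\le\varepsilon,\qquad \|P\tilde H\|_2\le\varepsilon. \tag{16}$$

**Convex step and leverage scaling.** By (14) and (15), $\bar Z$ is feasible in Step 3. For any feasible $X$, put $\Delta=D_a(X-M)D_y$. Then

$$\Delta=P(\tilde X-\tilde Z+\tilde G-\tilde H)=P(\tilde X-\tilde W)-P\tilde E .$$

The first expression bounds the spectral norm, and the second bounds the lines:

$$\|\Delta\|_2\le4\varepsilon,\qquad \|e_i^\top\Delta\|\le32\sqrt\lambda,\qquad \|\Delta e_j\|\le60\sqrt\lambda. \tag{17}$$

The columns of $P\tilde X-\Delta$ lie in the range of $U$. Therefore

$$e_i^\top P\tilde X=u_i^\top U^\top P\tilde X+(e_i^\top\Delta-u_i^\top U^\top\Delta).$$

Suppose that $x\ge a$ and $x_i<2a_i$ at some moment of Step 4. Multiply the last identity by $x_i/a_i$ and use (2). The ridge score of row $i$ is at most $4(1+33^2)\lambda<5000\lambda$, so this row is not halved. Thus $x\ge a$ persists.

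Each halving lowers the nonnegative quantity $\log\det(I+\tilde X\tilde X^\top)$ by at least $3750\lambda$, so Step 4 terminates. Since $z^2/(1+z^2)>1/65$ for $z>1/8$, we then have

$$\|e_i^\top\hat U\|,\ \|e_j^\top\hat V\|\le600\sqrt\lambda\qquad\text{for all }i,j. \tag{18}$$

**Rank step.** Given the first batch, the final weights and $\hat U,\hat V$ are independent of $G'$. Bernstein's inequality, with $v\lesssim\lambda^2/q$ and $\beta\lesssim\tau\sqrt\lambda/q$, gives

$$\|e_i^\top\tilde G'\hat V\|,\ \|\hat U^\top\tilde G'e_j\|\le\varepsilon\sqrt\lambda\qquad\text{for all }i,j. \tag{19}$$

Put $Q=\tilde Z'-\tilde X$ and $B=\hat U^\top\tilde Z'\hat V$. Then $\|Q\|_2\le4\varepsilon$, so $B$ is invertible and $\|B^{-1}\|_2\le10$. By (14), (19) and the constraint in Step 3, we also have $\|\hat U^\top Qe_j\|\le60\sqrt\lambda$. Hence

$$J:=B^{-1}\hat U^\top\tilde Z'=\hat V^\top+B^{-1}\hat U^\top Q(I-\hat V\hat V^\top)$$

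has spectral norm at most 2 and column norms at most $1300\sqrt\lambda$.

By (15), (16), (18) and (19), the matrix $A=P(\tilde G'-\tilde H)\hat V$ has spectral norm at most $2\varepsilon$ and row norms at most $601\varepsilon\sqrt\lambda$. Therefore

$$\|AJ\|_{[\lambda]}\le601\cdot1300\,\varepsilon<1/8 .$$

The new estimate is $\tilde W^+=\tilde Z'\hat VJ$, so

$$P(\tilde M-\tilde W^+)=P\tilde M(I-\hat VJ)-AJ. \tag{20}$$

The first term on the right has its columns in the range of $U$. It remains to bound its spectral norm.

In orthonormal bases extending $\hat U$ and $\hat V$, the only nonzero block of $\tilde Z'-\tilde W^+$ is the Schur complement of $B$. Its norm is at most $1/8+4\varepsilon+160\varepsilon^2$. Also $\|P(\tilde M-\tilde Z')\|_2\le2\varepsilon$. Thus the left side of (20) has norm at most $1/4$, and the first term on the right has norm at most $3/8$.

This proves $(1/2)$-accuracy. A union bound gives the stated probability. If $q=1$ and $\sigma=0$, then $\hat\phi=\bar\phi$ and $G=G'=0$, so all the events hold surely. □

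### A.3 Proof of Theorem 1

The initial state is $t_0$-accurate for every admissible pair, with $R=R'=0$. By Lemma 2, the final state is $t$-accurate for every such pair.

Lower $x,y$ to $a,b$ in (6). The two decompositions show that $D_a(M-W)D_b$ has spectral norm at most $2t$ and line norms at most $2\sqrt\lambda\,t$. The columns of the resulting $F$ therefore have norm at most $3\sqrt\lambda\,t$. By admissibility, its entries are at most $3\lambda t$. This proves the first bound in (7).

For the rank, take the pair in part 1 of Lemma 1, and put $I=\{i:a_i=1\}$. Let $\hat\Sigma$ contain the $\hat r$ singular values kept in the last round. By (17), the matrix $\hat U_I=(P\tilde X)_I\hat V\hat\Sigma^{-1}$ is within spectral distance $32\varepsilon\le1/2$ of a matrix of rank at most $r$. Hence $\|\hat U_I\|_{\rm F}^2\le r+\hat r/4$. By (18), the remaining rows contribute at most $600^2r$ to $\|\hat U\|_{\rm F}^2=\hat r$. Thus $\hat r\lesssim r$, which also gives the second bound in (7).

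For the running time, consider a round at level $t'$. It increases $\|\tilde W\|_2$ by at most $31\sqrt N\,t'$, so $\|\tilde W\|_2,\|\tilde X\|_2\lesssim\sqrt N\,t_0$ throughout. This bounds the number of halvings in Step 1 directly, and in Step 4 through the determinant. In the variable $\tilde X$, the feasible set of Step 3 contains a Frobenius ball of radius $\min\{\varepsilon,\sqrt\lambda\}t'$. It lies in the ball of radius $30\sqrt N\,t'$ about $\tilde W$. The ellipsoid method therefore finds a feasible point in polynomial time. □

### A.4 Proofs of Theorems 2 and 3

*Proof of Theorem 2.* Normalize the level $2t$ of the last round to 1. Put $M_1=D_aMD_y$. Since $y\ge b$, we have $\sigma_r(M_1)\ge1$, so $M_1$ has the same row space as $MD_y$.

By Step 4 and (2), $\tilde Xe_j=\tilde X\alpha+w$ with $\|\alpha\|,\|w\|\le71\sqrt\lambda$. Multiplying by $P$ gives

$$M_1e_j=M_1\alpha+(\Delta\alpha-\Delta e_j+Pw).$$

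By (17), the term in parentheses has norm at most $132\sqrt\lambda$. Applying the pseudoinverse yields $\|M_1^\dagger M_1e_j\|\le203\sqrt\lambda$. The square of the left side is the $j$-th leverage score. The other side is symmetric. □

*Proof of Theorem 3.* Put $\nu=\sigma\sqrt{N/\lambda}$, and run Algorithm 1 down to $t\in[\nu,2\nu)$. Freeze its weights, and let $\tilde M=U\Sigma V^\top$ be a compact singular value decomposition. By Theorem 2, the rows $u_i^\top,v_j^\top$ of $U,V$ have norm at most $\sqrt{\lambda'}$. By (9), $\gamma:=\sigma_r(\tilde M)\ge2rt$.

From now on, work with the rescaled data $D_xYD_y$. Run Algorithm 1 again on new batches, with $\lambda'$ in place of $\lambda$; we choose $c_0,C_0$ to allow this. The pair $(\mathbf 1,\mathbf 1)$ is now admissible, so no weight changes, and $\|W-\tilde M\|_\infty\le4\lambda't$.

In the last round, $\|X-\tilde M\|_2\le8\varepsilon t$ and the threshold is $t/4$. Thus $\hat U,\hat V$ have exactly $r$ columns, and

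$$\|V^\top(I-\hat V\hat V^\top)\|_2\le(t/4+8\varepsilon t)/\gamma\le1/2 .$$

The same holds for $U$. Hence $\Phi=\hat U(U^\top\hat U)^{-1}$ and $\Psi=\hat V(V^\top\hat V)^{-1}$ have spectral norm at most 2 and row norms $O(\sqrt\lambda)$.

Keep $\hat U,\hat V$ fixed, and start from $\tau=8\lambda't\ge8\sigma$. While $\tau\ge2\sigma$, form $Z$ by (4) from a new batch with unit weights, set

$$W^+=Z\hat V(\hat U^\top Z\hat V)^{-1}\hat U^\top Z=Z\Psi(\Phi^\top Z\Psi)^{-1}\Phi^\top Z,$$

and halve $\tau$. This takes $O(\log N)$ steps. We show by induction that $\|W-\tilde M\|_\infty\le\tau/2$ before each step.

Under this hypothesis, no uncorrupted observation is clipped. Put $G=Z-\tilde M$ and $\Gamma=\Phi^\top G\Psi$. The mean of $G$ is supported on the corrupted positions, with entries at most $2\tau$, so its spectral norm is at most $2s\tau$. The centered entries are independent, have variance at most $\tau^2/q$, and are bounded by $2\tau/q$.

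Let $\eta>0$ be a small constant, and choose $c_0,C_0$ accordingly. For fixed unit vectors $w,w'\in\mathbb R^r$, Bernstein's inequality and the bounds on the mean give

$$|e_i^\top G\Psi w|,\ \ |w^\top\Phi^\top Ge_j|,\ \ |w^\top(\Gamma-\mathbb E\Gamma)w'|\le\frac{\eta\tau}{\sqrt\lambda},\qquad \|\mathbb E\Gamma\|_2\le\frac{\eta\tau}\lambda .$$

Apply these to the coordinate vectors and to the directions of all nonzero $u_i,v_j$. Then $\|\Gamma\|_2\lesssim\eta r\tau/\lambda$, which is at most $\gamma/2$ for small $\eta$. Moreover, the rows of $L=G\Psi-U\Gamma$ and the columns of $L'=\Phi^\top G-\Gamma V^\top$ have norm $O(\eta\tau\sqrt{r/\lambda})$.

We have $Z\Psi=U(\Sigma+\Gamma)+L$, $\Phi^\top Z=(\Sigma+\Gamma)V^\top+L'$ and $\Phi^\top Z\Psi=\Sigma+\Gamma$. Therefore

$$W^+-\tilde M=G\Psi V^\top+U\Phi^\top G-U\Gamma V^\top+L(\Sigma+\Gamma)^{-1}L',$$

and so

$$|(W^+-\tilde M)_{ij}|\lesssim\frac{\eta\tau(\|u_i\|+\|v_j\|)}{\sqrt\lambda}+\frac{\eta^2\tau^2r}{\lambda\gamma}. \tag{21}$$

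Since $\tau\le8\lambda't$ and $\gamma\ge2rt$, this error is at most $\tau/4$ for small $\eta$. The induction is complete.

In the last step $\tau<4\sigma$, so the second term of (21) is $O(\sigma/\sqrt{N\lambda})$. Return to the original units by dividing by $x_iy_j$. If $B$ is a basis matrix of the column space of $M$, then $B^\top D_x^2B\succeq B^\top D_a^2B$. This gives $\|u_i\|/x_i\le\sqrt{\ell_i}/a_i$. The analogous bound for the columns, together with $x\ge a$ and $y\ge b$, proves (10). □

### A.5 Proof of Theorem 4

Two Gaussian vectors with covariance $\sigma^2I$ and mean difference $d$ are within total variation distance $\|d\|/(2\sigma)$. If two data laws are within total variation distance $1/2$, then under one of them any estimator errs by at least half the gap between the two targets, with probability at least $1/4$.

*Part 1.* Put $k=\lceil8/\lambda\rceil$. Choose $k$ rows $I\not\ni i$ and $k$ columns $J\not\ni j$ of weight one. Let $M=hD_a^{-1}uv^\top D_b^{-1}$, where:

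- $u=1$ on $I$, and $u_i=e^\theta$ with $\theta\in\{0,\eta\}$;
- $v_j=1$, and $v_l=e^{\omega_l}$ for $l\in J$, with the $\omega_l$ independent and uniform on $[0,1]$;
- all other coordinates vanish.

Take $\eta=\sigma/(30hpk)$, with $h\ge\sigma$ so large that $\eta\le1$ and (9) holds. All scaled leverage scores are at most $e^2/k\le\lambda$.

Couple the two hypotheses using the same sampling pattern. Under $\theta=\eta$, replace $\omega_l$ by $\omega_l-\eta$ modulo 1 in every column $l\in J$ that is observed in row $i$. Given the pattern, this preserves the law of $\omega$.

The position $(i,j)$ is observed with probability at most $p$. Some $\omega_l$ wraps around with probability at most $\eta pk\le1/30$. Outside these events, the means differ only at observations in the rows $I$ and the modified columns, each by at most $eh\eta$. The expected number of such observations is at most $(pk)^2$. The total variation distance is therefore at most

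$$\frac1{10}+\frac1{30}+\frac{eh\eta pk}{2\sigma}<\frac12 .$$

The two targets differ by at least $h\eta/(a_ib_j)=\sigma/(30pk\,a_ib_j)$. Fixing a worst $\theta$ and $\omega$ proves the claim.

*Part 2.* We may assume $\ell_i>0$. Let $U$, with rows $u_l^\top$, be an orthonormal basis of the column space of $D_aM$. Put

$$z=\frac{\sigma}{2\sqrt p}\,D_a^{-1}U\frac{u_i}{\|u_i\|},\qquad M'=M+ze_j^\top .$$

Since $z$ lies in the column space of $M$, the rank of $M'$ is at most $r$.

By saturation, at most $r/\lambda$ rows have weight below one. The probability that any of them is observed in column $j$ is at most $1/10$. On the other rows, the expected squared mean difference is at most $\sigma^2/4$. The total variation distance is thus at most $1/10+1/4$. The two targets differ by $z_i=\sigma\sqrt{\ell_i/p}\,/(2a_i)$. □
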